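# Scheduling on uniform machines with hereditary classes of bipartite incompatibility graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization on uniform machines when jobs adjacent in a bipartite incompatibility graph may not share a machine. Pikies and Furmańczyk gave a $\sqrt{\sum p_j}$-approximation and showed that the exponent $1/2$ is optimal unless $\mathsf P=\mathsf{NP}$. We ask how far the exponent can be lowered by restricting the graph to a hereditary class.

If factors polynomial in the number $n$ of jobs are disregarded, then for every hereditary class of bipartite graphs the infimum of the exponents achievable in polynomial time is $0$ or a unit fraction. Unless $\mathsf P=\mathsf{NP}$, every fraction $1/k$ with $k\ge2$ occurs, even when no such factor is disregarded: some class admits an $O((\sum p_j)^{1/k})$-approximation, but no $O(n^{1/k-\epsilon})$-approximation for unit jobs on $k+1$ machines. For $k=3$, the chordal bipartite graphs are such a class.

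We also consider unit jobs and bipartite graphs with no induced matching of six edges. Here ratio $O(n^\epsilon)$ is achievable in time $n^{O(1/\epsilon)}$, and ratio $8$ in time $n^{O(\log n)}$. Under the Exponential Time Hypothesis, the exponents of both running times are optimal up to constant factors.

## 1 Introduction

Suppose that we manage a depot that repacks two kinds of goods, food and chemicals. The depot has several packing lines, some faster than others. Certain chemicals would taint certain foods, so such pairs must never use the same line. We want to divide the consignments among the lines so that the work ends as early as possible. If the conflicts can be arbitrary, a good plan is hard to find. Real conflicts usually have some structure, and we would like to know how much it can help.

Formally, there are $n$ jobs with positive integer lengths $p_j$, and $m\ge2$ machines $M_1,\dots,M_m$ with speeds $s_1\ge\dots\ge s_m>0$. The speeds are always part of the input. The jobs are the vertices of a bipartite graph $G$ with sides $A$ and $B$. A schedule assigns the jobs to machines so that each machine receives an independent set. The *load* of a machine is the total length of its jobs. The makespan $C_{\max}$ is the largest ratio of load to speed, and $C^*_{\max}$ is its minimum. We write $p_\Sigma=\sum p_j$, $p_{\max}=\max p_j$ and $[k]=\{1,\dots,k\}$.

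The problem in which $G$ is promised to lie in a class $\mathcal C$ is denoted by $Q|G\in\mathcal C|C_{\max}$. A class is *hereditary* if it is closed under deleting vertices. A graph is *$F$-free* if it has no induced copy of $F$. Here $P_t$ is the path on $t$ vertices and $tK_2$ is the matching with $t$ edges. A bipartite graph is *chordal bipartite* if all its induced cycles have length four. Neighborhoods are denoted by $\Gamma(\cdot)$, and vertices with equal neighborhoods are *twins*.

**Definition 1.** The *exponent* $\theta(\mathcal C)$ is the infimum of those $\theta\ge0$ for which $Q|G\in\mathcal C|C_{\max}$ has a polynomial-time $O(n^bp_{\max}^{\theta})$-approximation for some constant $b$.

Replacing $p_{\max}$ by $p_\Sigma$ gives the same number.

Sections 2 and 3 collect earlier work and tools. In Section 4 we prove that every hereditary class of bipartite graphs has
$$\theta(\mathcal C)\in\{\tfrac12,\tfrac13,\tfrac14,\dots\}\cup\{0\}.$$
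This needs no complexity assumption. In particular, a polynomial-time ratio of $O(p_\Sigma^{0.49})$ on such a class implies a polynomial-time ratio of $n\,p_{\max}^{1/3}$. Section 4.1 treats chordal bipartite graphs. In Section 5 we construct a class $\mathcal W_k$ for each fraction $1/k$ with $k\ge3$. In Section 6 we determine how time trades against ratio on a class with exponent $0$, assuming the Exponential Time Hypothesis (ETH).

The bounds for these particular classes carry no extra factor of $n$, and they match already for unit jobs, where $p_\Sigma=n$.

| Bipartite graphs | Polynomial-time ratio | Excluded for unit jobs |
|---|---|---|
| all [1] | $\sqrt{p_\Sigma}$ | $O(n^{1/2-\epsilon})$, unless $\mathsf P=\mathsf{NP}$ |
| chordal bipartite | $O(p_\Sigma^{1/3})$ | $O(n^{1/3-\epsilon})$, unless $\mathsf P=\mathsf{NP}$ |
| $\mathcal W_k$, fixed $k\ge3$ | $O(p_\Sigma^{1/k})$ | $O(n^{1/k-\epsilon})$, unless $\mathsf P=\mathsf{NP}$ |
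| $6K_2$-free | $O(p_\Sigma^{\epsilon})$ for each fixed $\epsilon>0$ | $n^{o(1)}$, under ETH |

Thus, if $\mathsf P\ne\mathsf{NP}$, the square root of [1] is the first level of an infinite hierarchy, and we identify all its levels.

## 2 Related Work

Scheduling with an incompatibility graph goes back to Bodlaender, Jansen and Woeginger [2], who studied identical machines. The closest work is that of Pikies and Furmańczyk [1]. They proved the first row of the table and pointed to narrower families of bipartite graphs as a subject for research. Their reduction follows Jansen's lower bound for optimum cost chromatic partition [3]. Restricted families studied on uniform machines include bipartite graphs of small degree [4], complete multipartite graphs [5] and block graphs [6]. We know of no earlier class of bipartite graphs for which a tight exponent strictly between $0$ and $1/2$ was established.

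We connect the exponent with $\mu$-coloring, a variant of list coloring due to Bonomo and Cecowski [7]. Huang, Johnson and Paulusma [8] proved that list $4$-coloring is NP-complete on chordal bipartite graphs and asked about three colors. That case was recently solved in quasi-polynomial time [9] and then in linear time [10]. Both [10] and [11] lift $3$-colorings to integer heights. We combine this idea with the standard minimum-cut method for minimum cost homomorphisms [12, 13].

Several other devices are borrowed. Lemma 7 extends the geometric speeds of [1] to any number of machines, and the cases $h=1,2$ of Algorithm 1 correspond to the two schedules compared in [1]. Our color-forcing gadgets are the classical bad examples for greedy coloring. The paths in Lemma 13 are forbidding paths in the sense of Bonsma and Cereceda [14]. Joining vertices with disjoint lists to control the structure of a graph is done in [8].

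## 3 Auxiliary observations

**Definition 2.** In *List $K$-Coloring*, each vertex $v$ has a nonempty list $L(v)\subseteq[K]$, and we ask for a proper coloring from the lists. *$\mu$-$K$-Coloring* is the special case $L(v)=[\mu(v)]$, where $\mu(v)\in[K]$. Its solutions are called *$\mu$-colorings*.

An algorithm that decides $\mu$-$K$-Coloring also finds a solution. Keep decreasing single values $\mu(v)$ while the answer stays positive. When no decrease is possible, $\mu$ itself is a proper coloring.

Given an instance of List $K$-Coloring on a bipartite graph, we *add a crown* as follows. For each $c\in[K]$, add vertices $\alpha_c\in A$ and $\beta_c\in B$ with list $\{c\}$. Join each of them to all vertices of the opposite side, old or new, whose lists do not contain $c$. Set $\mu(\alpha_c)=\mu(\beta_c)=c$, and set $\mu=K$ on the old vertices.

**Lemma 3.** *The new graph has a $\mu$-coloring if and only if the old one has a list coloring.*

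*Proof.* The vertex $\alpha_c$ is adjacent to $\beta_1,\dots,\beta_{c-1}$, and symmetrically for $\beta_c$. By induction on $c$, every $\mu$-coloring gives both of them color $c$. The new edges then forbid at each old vertex exactly the colors outside its list. ∎

**Definition 4.** In $\mathrm{Cost}(k)$ we are given a graph and costs $\kappa(v,c)\in\mathbb Q_{\ge0}\cup\{\infty\}$ for $c\in[k]$. We seek a proper coloring $f$ minimizing $\sum_v\kappa(v,f(v))$. In $\mathrm{Cost}^0(k)$ there is also a *blank* color $0$, with its own costs, which adjacent vertices may share.

**Lemma 5.** *$\mathrm{Cost}^0(2)$ on bipartite graphs and $\mathrm{Cost}(3)$ on chordal bipartite graphs are solvable in polynomial time.*

The proof uses the known methods mentioned in Section 2 and is given in the appendix.

**Theorem 6** ([8]). *List $4$-Coloring is NP-complete on $P_8$-free chordal bipartite graphs.*

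## 4 Uniform Machines

All our lower bounds use one construction. Let $(G,\mu)$ be an instance of $\mu$-$K$-Coloring with $K\ge2$ colors and $N\ge2$ vertices. Suppose that $\mu$ takes each of the values $1,\dots,K-1$ at most $d$ times, where $d\ge1$. For an integer $R\ge2$, the *weighted instance* has graph $G$, $K$ machines, and
$$s_i=R^{K-i},\qquad p_v=\begin{cases}NR^{K-\mu(v)}&\text{if }\mu(v)<K,\\ 1&\text{if }\mu(v)=K.\end{cases}$$
The *unit instance* is obtained by replacing each job $v$ by $p_v$ twins of length $1$.

**Lemma 7.** *Both instances have $p_\Sigma\le3dNR^{K-1}$. If $G$ has a $\mu$-coloring, both have $C^*_{\max}\le3dN$. Otherwise both have $C^*_{\max}\ge NR/2$. Hence an approximation with ratio below $R/(6d)$ for either instance decides whether $G$ has a $\mu$-coloring.*

*Proof.* The jobs with $\mu(v)\ge i$ have total length at most
$$N+dN(R+\dots+R^{K-i})\le3dNs_i.$$
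For $i=1$ this bounds $p_\Sigma$. A $\mu$-coloring puts only these jobs on $M_i$, which proves the second claim.

A schedule of the weighted instance is also a schedule of the unit instance. So suppose that the unit instance has a schedule of makespan below $NR/2$. For $i<K$, the machines after $M_i$ have total speed below $2R^{K-i-1}$, so they hold fewer than $NR^{K-i}$ jobs. Therefore every vertex $v$ has a copy on one of $M_1,\dots,M_{\mu(v)}$. Choosing one such copy of each vertex gives a $\mu$-coloring. ∎

**Corollary 8.** *Fix $K\ge2$, $b\ge0$ and $\epsilon>0$. Each of the following solves $\mu$-$K$-Coloring on a given family of instances in polynomial time:*

- *a polynomial-time $O(n^bp_{\max}^{1/(K-1)-\epsilon})$-approximation for their weighted instances;*
- *a polynomial-time $O(n^{1/(K-1)-\epsilon})$-approximation for their unit instances.*

*Proof.* We may assume $\epsilon<1/(K-1)$. Take $d=N$. By Lemma 7, either ratio is at most $N^{O(1)}R^{1-(K-1)\epsilon}$. This is below $R/(6N)$ when $R=N^a$ for a sufficiently large constant $a$. Both instances then have polynomial size. ∎

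This construction turns out to be the only obstacle to a smaller exponent.

**Theorem 9.** *Let $\mathcal C$ be a hereditary class of bipartite graphs and let $K\ge2$. The following are equivalent.*

1. *$\mu$-$K$-Coloring is solvable in polynomial time on $\mathcal C$.*
2. *$Q|G\in\mathcal C|C_{\max}$ has a polynomial-time $n\,p_{\max}^{1/K}$-approximation.*
3. *It has a polynomial-time $O(n^bp_{\max}^{1/(K-1)-\epsilon})$-approximation for some $b\ge0$ and $\epsilon>0$.*

*Consequently, $\theta(\mathcal C)=0$ if (1) holds for every $K$. Otherwise $\theta(\mathcal C)=1/k$, where $k\ge2$ is the largest $K$ for which (1) holds.*

*Proof.* Clearly (2) implies (3), and (3) implies (1) by Corollary 8. Assume (1).

Fix an optimal schedule, and let $T\le C^*_{\max}$ be the longest processing time of a single job in it. We try all $mn$ candidates for $T$ and keep the best schedule found. Put
$$c_i=\min\{s_iT,p_{\max}\},\qquad \mu(j)=\max\{i:c_i\ge p_j\},\qquad r=p_{\max}^{1/K}.$$
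The optimal schedule is a $\mu$-coloring. Conversely, a $\mu$-coloring of any subset of the jobs loads $M_i$ by at most $nc_i$, so its makespan is at most $nT$.

- Suppose that $\mu(j)\le K$ for every job. Then (1) gives a $\mu$-coloring of $G$, and we are done.
- Otherwise $c_{K+1}\ge1$. Since $c_1\le r^K$, some $h\le K$ satisfies $c_h\le rc_{h+1}$. The jobs with $\mu(j)<h$ induce a graph in $\mathcal C$, so (1) gives a $\mu$-coloring of them, which uses only $M_1,\dots,M_{h-1}$. Every other job has length at most $c_h$. Put those in $A$ on $M_h$ and those in $B$ on $M_{h+1}$. Both loads are at most $nc_h\le nrs_{h+1}T$, so the makespan is at most $nrT$.

This proves (2). Finally, (1) always holds for $K=2$, and it is preserved when $K$ decreases. If it holds for all $K$, then (2) gives $\theta(\mathcal C)=0$. Otherwise (2) for $K=k$ gives $\theta(\mathcal C)\le1/k$, and the failure of (3) for $K=k+1$ gives $\theta(\mathcal C)\ge1/k$. ∎

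The factor $n$ makes this guarantee too weak for unit jobs. We can remove it when colorings with costs can be approximated.

We use the following operation, called *separation from $M_h$*. Reserve $M_h,M_{h+2},\dots$ for $A$ and $M_{h+1},M_{h+3},\dots$ for $B$. Each job lying on a machine $M_i$ reserved for the other side moves once: to $M_{i-1}$ if $i>h$, and to $M_{h+1}$ if $i=h$. Afterwards the reserved machines have no conflicts. Each of them, say $M_i$, holds only jobs that were on $M_i$ or $M_{i+1}$, except that $M_{h+1}$ may also hold jobs from $M_h$.

> **Algorithm 1** for $Q|G\in\mathcal C|C_{\max}$
>
> **Input:** An instance, an integer $k\ge2$ and a time $T\ge C^*_{\max}$.
>
> **Output:** A schedule.
>
> 1. Put $r=\lfloor p_\Sigma^{1/k}\rfloor+1$ and $c_i=\min\{s_iT,p_\Sigma\}$. Discard the machines with $c_i<1$.
> 2. If at most $k$ machines remain, return an approximate solution of $\mathrm{Cost}(k)$ with $\kappa(j,i)=p_j/c_i$ for these machines and infinite costs for the other colors.
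> 3. Choose $h\le k$ with $c_h\le rc_{h+1}$.
> 4. Form the pools $U_0=\{M_h\}$ and $U_g=\{M_i:i>h,\ r^{g-1}\le c_i<r^g\}$ for $g\in[k]$. The pool $U_0$ accepts every job. A nonempty $U_g$ with $g\ge1$ accepts the jobs with $p_j<r^g$. Write $c(U)=\sum_{M_i\in U}c_i$.
> 5. Put $\kappa(j,i)=p_j/c_i$ for $1\le i<h$ and $\kappa(j,i)=\infty$ for $h\le i<k$. Let $\kappa(j,0)$ be the minimum of $p_j/c(U)$ over the pools accepting $j$. Solve $\mathrm{Cost}^0(k-1)$ approximately.
> 6. Put the jobs of color $i\ge1$ on $M_i$. One at a time, send each blank job to the pool attaining its minimum, and put it on a machine $M_i$ of that pool with the least ratio of current load to $c_i$.
> 7. Separate from $M_h$ and return the result.

**Theorem 10.** *Fix $k\ge2$. Suppose that $\mathrm{Cost}(k)$ and $\mathrm{Cost}^0(k-1)$ have polynomial-time $\gamma$-approximations on a class $\mathcal C$ of bipartite graphs. Then $Q|G\in\mathcal C|C_{\max}$ has a polynomial-time $24\gamma k\,p_\Sigma^{1/k}$-approximation.*

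*Proof.* We have $p_\Sigma/\sum_is_i\le C^*_{\max}\le p_\Sigma/s_2$. By doubling $T$ through this range and keeping the best schedule found, we may assume $C^*_{\max}\le T\le2C^*_{\max}$. An optimal schedule loads $M_i$ by at most $c_i$, so it does not use the discarded machines.

In Step 2 the optimal schedule has cost at most $k$. The returned schedule therefore has makespan at most $\gamma kT$.

Otherwise more than $k$ machines remain, all with $1\le c_i<r^k$. Hence $h$ exists, and the pools partition the machines from $M_h$ onwards. Color blank the jobs that the optimal schedule puts on these machines. Each such job is accepted by the pool of its machine. Thus each of the $k+1$ pools and each of the first $h-1$ machines contributes at most $1$ to the cost. So Step 5 finds a coloring of cost at most $\lambda=2\gamma k$.

In Step 6, every $M_i$ with $i\le h$ then receives load at most $\lambda c_i$, and every pool $U$ receives at most $\lambda c(U)$. When a job $j$ is put on $M_i\in U_g$ with $g\ge1$, the current load of $M_i$ is at most $\lambda c_i$ by averaging, and $p_j<r^g\le rc_i$. Hence the load of $M_i$ stays at most $(\lambda+r)c_i$.

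After separation there are no conflicts. Each $M_i$ has load at most $2(\lambda+r)c_i$, plus at most $\lambda c_h\le\lambda rc_{h+1}$ when $i=h+1$. Since $\lambda,r\ge2$, the makespan is at most
$$(2\lambda+2r+\lambda r)T\le3\lambda rT\le24\gamma k\,p_\Sigma^{1/k}\,C^*_{\max}.\qquad∎$$

### 4.1 Chordal Bipartite Graphs

**Theorem 11.** *On chordal bipartite graphs there is a polynomial-time $O(p_\Sigma^{1/3})$-approximation. Unless $\mathsf P=\mathsf{NP}$, there is no polynomial-time $O(n^{1/3-\epsilon})$-approximation for any $\epsilon>0$, even for unit jobs, four machines and $P_{14}$-free chordal bipartite graphs.*

*Proof.* The algorithm follows from Lemma 5 and Theorem 10.

For the lower bound, define rooted trees $F_1,F_2,F_3$. The root of $F_c$ has $\mu=c$, and its children are the roots of copies of $F_1,\dots,F_{c-1}$. By induction, $F_c$ has exactly one $\mu$-coloring, and it gives the root color $c$.

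Take an instance from Theorem 6. For each vertex $v$, put $\mu(v)=\max L(v)$. For every $c<\mu(v)$ outside $L(v)$, join $v$ to the root of a new copy of $F_c$. The result is an equivalent instance of $\mu$-$4$-Coloring.

No cycle has been created, and an induced path gains at most three vertices at each end. So the graph is chordal bipartite and $P_{14}$-free. Neither $P_{14}$ nor a cycle of length at least six contains twins, so the unit instance has the same two properties. Corollary 8 with $K=4$ completes the proof. ∎

For fixed $t$, $\mathrm{Cost}(3)$ is solvable on $P_t$-free graphs in time $n^{O(\log^2n)}$ [15, Section 3.1]. Hence for every $t\ge14$, the best exponent achievable in quasi-polynomial time on $P_t$-free bipartite graphs is also $1/3$, unless all of $\mathsf{NP}$ is solvable in quasi-polynomial time.

## 5 A Class for Every Unit Fraction

Fix $k\ge3$. We build graphs in which all communication passes through paths that carry information with $k+1$ colors but not with $k$.

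**Definition 12.** A bipartite graph $G$ belongs to $\mathcal W_k$ if it has pairwise disjoint, possibly empty vertex sets $Z,W_0,\dots,W_{k+1}$ with the following properties.

1. The set $Z$ is a union of at most $2k+2$ sets of pairwise twins.
2. If $|i-j|$ is odd and at least $3$, then all of $W_i$ is adjacent to all of $W_j$. We call the sets $W_i$ *layers*, and we call such two layers *linked*.
3. Let the *skeleton* $S$ be $G-Z$ without the edges between linked layers. In $S$, every vertex of a layer has degree at most $2$. Every path of $S$ between two distinct vertices of degree at least $3$ in $S$ contains a *wire*, that is, a subpath $w_0w_1\dots w_{k+1}$ with $w_i\in W_i$.

These properties survive the deletion of vertices, so $\mathcal W_k$ is hereditary.

**Lemma 13.** *$\mu$-$(k+1)$-Coloring is NP-hard on a family of instances whose graphs, and the graphs of whose unit instances, lie in $\mathcal W_k$.*

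*Proof.* Put $K=k+1\ge4$. We reduce from $3$-coloring a graph $H$. Put the vertices of $H$ in $A$, with list $[3]$. For each edge $uv$ of $H$ and each $x\in[3]$, choose a sequence of colors
$$(a_0,\dots,a_\ell)=(x,\ *,\ 2,\ 1,2,3,\dots,K,\ K-1,\ *,\ x).$$
The first star stands for one color and the second for one or two colors. They are chosen so that consecutive terms differ and $\ell$ is odd. Connect $u$ to $v$ by a new path $u,z_1,\dots,z_\ell,v$ with $L(z_i)=\{a_{i-1},a_i\}$. The edges of $H$ are not kept, so the graph is bipartite.

A coloring of $u$ and $v$ extends to this path exactly when they do not both have color $x$.

- If $u$ has color $x$, then each $z_i$ is forced to take $a_i$. This works exactly when $v$ does not have color $x$.
- If only $v$ has color $x$, give each $z_i$ the color $a_{i-1}$.
- If neither has color $x$, give $z_i$ the color $a_{i-1}$ for $i\le4$ and $a_i$ for $i\ge5$. This is proper because $a_3=1$ and $a_5=3$.

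So a list coloring exists if and only if $H$ is $3$-colorable.

For $0\le i\le K$, let $W_i$ consist of the vertices $z_{i+3}$ of all the paths. The list on $W_i$ is $\{1,2\}$ for $i=0$, $\{i,i+1\}$ for $0<i<K$, and $\{K-1,K\}$ for $i=K$. If $j\ge i+3$, then $\max\{i+1,2\}<\min\{j,K-1\}$. Thus linked layers have disjoint lists. They also lie on opposite sides, so we may add all edges between them without changing the answer.

Now add a crown and apply Lemma 3. Only crown vertices are multiplied in the unit instance. Let $Z$ consist of the $2K$ crown vertices, or of all their copies. The skeleton consists of the vertices of $H$ and the paths constructed above, so Definition 12 is satisfied. ∎

**Lemma 14.** *$\mathrm{Cost}^0(k)$ has a polynomial-time $2$-approximation on $\mathcal W_k$. The sets of Definition 12 need not be given.*

*Proof.* Fix an optimal solution. Each guess below has polynomially many outcomes. We try them all, abandon those on which the procedure fails, and return the cheapest valid coloring.

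*Removing the edges outside the skeleton.* Moving vertices into $Z$ preserves properties 2 and 3. So we may assume that $Z$ is a union of at most $2k+2$ whole twin classes of $G$, and we guess them. For each nonempty layer $W_j$, guess one of its vertices and the at most two neighbors of that vertex in $S$. Its other neighbors outside $Z$ form the union $Y_j$ of the layers linked with $W_j$.

Divide the vertices into a constant number of *groups*. Each twin class in $Z$ is a group. Two vertices outside $Z$ are in one group if they belong to the same sets $Y_j$. For each group, guess the set of nonblank colors that the optimal solution uses on it. Let $L(v)$ be the set guessed for the group of $v$. If $v\notin Z$, remove from $L(v)$ the colors guessed for the classes of $Z$ adjacent to $v$.

The optimal solution colors each $v$ from $L(v)\cup\{0\}$, and from now on we allow only these colors. The ends of any edge meeting $Z$ have disjoint lists. We claim that also
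$$L(u)\cap L(v)=\emptyset\quad\text{whenever $u$ and $v$ lie in linked layers.}\tag{$*$}$$

Let $v\in W_j$, and take $u'$ in the group of $u$ and $v'$ in the group of $v$. Since $u\in Y_j$, also $u'\in Y_j$. So $u'$ lies in a layer $W_i$ linked with $W_j$. Then $v\in Y_i$, hence $v'\in Y_i$, and $v'$ is adjacent to $u'$. The two groups are therefore completely joined, which proves $(*)$.

Delete every edge whose ends have disjoint lists. Such edges impose no constraint. All edges of the remaining graph $S'$ belong to $S$.

*Cutting the paths.* A *thread* is a path of $S'$ whose ends are distinct and have degree at least $3$ in $S'$, and whose inner vertices have degree $2$ in $S'$. Different threads have disjoint interiors. By property 3, each interior contains a wire.

Replace the interior of every thread by two copies with the same lists and costs. Attach one copy only to the first end of the thread and the other only to the second end. Each component now has at most one vertex of degree at least $3$. Deleting a vertex of maximum degree from a component leaves disjoint paths, so dynamic programming finds a cheapest coloring. Its cost is at most twice the optimum, because the optimal solution can be used on both copies.

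*Joining the copies.* Consider a thread and a wire $w_0\dots w_{k+1}$ in it. Let $f$ be the coloring of the copy attached at the end nearer to $w_0$, and let $g$ be the coloring of the other copy. Suppose that for some $i\in\{0,\dots,k\}$ the colors $f(w_i)$ and $g(w_{i+1})$ differ or are both blank. Then we use $f$ up to $w_i$ and $g$ from $w_{i+1}$ onwards. This colors the thread validly and costs no more than the two copies together. The algorithm finds a valid switching point by trying every inner edge of the thread.

If no such $i$ exists, then for $i=0,\dots,k$ we have a nonblank color
$$e_i=f(w_i)=g(w_{i+1})\in L(w_i)\cap L(w_{i+1}).$$
Since $f$ is valid, $e_i\ne e_{i+1}$. If $j\ge i+2$, then $W_i$ is linked with $W_j$ or with $W_{j+1}$, so $e_i\ne e_j$ by $(*)$. This gives $k+1$ distinct colors in $[k]$, a contradiction. ∎

**Theorem 15.** *For every fixed $k\ge3$, the problem $Q|G\in\mathcal W_k|C_{\max}$ has a polynomial-time $O(p_\Sigma^{1/k})$-approximation. Unless $\mathsf P=\mathsf{NP}$, it has no polynomial-time $O(n^{1/k-\epsilon})$-approximation for any $\epsilon>0$, even for unit jobs on $k+1$ machines.*

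*Proof.* Both $\mathrm{Cost}(k)$ and $\mathrm{Cost}^0(k-1)$ are special cases of $\mathrm{Cost}^0(k)$. So Lemma 14 and Theorem 10 give the algorithm. Lemma 13 and Corollary 8 give the lower bound. ∎

**Corollary 16.** *If $\mathsf P\ne\mathsf{NP}$, the exponents of hereditary classes of bipartite graphs are exactly $0$ and the numbers $1/k$ for integers $k\ge2$.*

*Proof.* Theorem 9 excludes all other values. Edgeless graphs have exponent $0$. List $3$-Coloring is NP-complete on bipartite graphs [2], so Lemma 3 and Theorem 9 give exponent $1/2$ for the class of all bipartite graphs. For $k\ge3$, Theorem 15 gives $\theta(\mathcal W_k)\le1/k$, and Lemma 13 with Theorem 9 gives equality. ∎

## 6 Graphs Without Large Induced Matchings

We now look inside the lowest level. ETH implies that, for some $\delta_0>0$, the $3$-colorability of $\nu$-vertex graphs cannot be decided in time $O(2^{\delta_0\nu})$ [16].

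**Lemma 17.** *Let $H$ be a graph on $\nu$ vertices, let $q\ge2$ be an integer, and put $D=3^{\lceil\nu/q\rceil}$. In time polynomial in $qD$ one can construct an instance of $\mu$-$4q$-Coloring that is positive exactly when $H$ is $3$-colorable. Its graph is bipartite and $6K_2$-free, it has $N$ vertices with $D\le N=O(q^2D^2)$, and $\mu$ takes each value below $4q$ twice.*

The construction is given in the appendix.

**Theorem 18.** *Assume ETH, and consider unit jobs with $6K_2$-free bipartite incompatibility graphs.*

1. *No constant ratio is achievable in time $n^{o(\log n)}$.*
2. *There is $\delta>0$ such that, for every sufficiently small $\epsilon>0$, ratio $O(n^\epsilon)$ is not achievable in time $O(n^{\delta/\epsilon})$.*

*In particular, no polynomial-time algorithm has ratio $n^{o(1)}$.*

*Proof.* Apply Lemma 7 with $d=2$ to the instance of Lemma 17. The graph $6K_2$ contains no twins, so the unit instance is $6K_2$-free. It has $n\le6NR^{4q}$ jobs, and any ratio below $R/12$ decides whether $H$ is $3$-colorable.

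For a constant ratio $r$, take $R=12\lceil r\rceil+1$ and $q=\lceil\sqrt\nu\,\rceil$. Then $\log n=O(\sqrt\nu)$, so $n^{o(\log n)}=2^{o(\nu)}$. This proves (1).

For (2), fix $\epsilon\le1/12$. Take $q=\lfloor1/(6\epsilon)\rfloor\ge1/(12\epsilon)$ and $R=\lceil N^{1/q}\rceil$. Then $n=O(N^5)$, so $n^\epsilon=O(N^{5/(6q)})=o(R)$. Moreover,
$$n=O(3^{10\nu/q})=O(2^{191\epsilon\nu}).$$
Put $\delta=\delta_0/191$. The reduction takes time $O(n^a)$ for an absolute constant $a$. If $\epsilon\le\delta/a$, an $O(n^\epsilon)$-approximation running in time $O(n^{\delta/\epsilon})$ would thus decide $3$-colorability in time $O(2^{\delta_0\nu})$. ∎

The matching algorithm uses the fact that these graphs have few maximal independent sets [17]. We include the short argument for the bipartite case.

**Theorem 19.** *Fix $t\ge2$. For $tK_2$-free bipartite graphs and any integer $r\ge2$, ratio $2r+4$ is achievable in time $n^{O(\lceil\log_rp_\Sigma\rceil)}$ times a polynomial in the input size.*

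*Proof.* For $X\subseteq A$, the set
$$I(X)=\{a\in A:\Gamma(a)\subseteq\Gamma(X)\}\cup(B\setminus\Gamma(X))$$
is independent. Given an independent set $I$, take a minimal $X\subseteq I\cap A$ with $\Gamma(X)=\Gamma(I\cap A)$. Then $I\subseteq I(X)$. By minimality, each vertex of $X$ has a neighbor adjacent to no other vertex of $X$. These pairs form an induced matching, so $|X|<t$.

We may assume $p_\Sigma\ge2$. Put $k=\lceil\log_rp_\Sigma\rceil$ and $c_i=\min\{s_iC^*_{\max},p_\Sigma\}$, and fix an optimal schedule.

- Suppose that it uses no machine after $M_k$. For each used machine, guess a set $I(X)$ with $|X|<t$ that contains its jobs, and restrict the machine to that set. Forbid the other machines.
- Otherwise $c_{k+1}\ge1$, so $c_h\le rc_{h+1}$ for some $h\le k$. Guess $h$, and guess such sets for $M_1,\dots,M_{h-1}$. Restrict $M_h,M_{h+1},\dots$ alternately to $A$ and $B$. Separating the optimal schedule from $M_h$ satisfies these restrictions with makespan at most $(r+2)C^*_{\max}$.

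There are $n^{O(k)}$ guesses. In each case the restrictions rule out all conflicts, and what remains is an instance of makespan minimization on unrelated machines. We apply the polynomial-time $2$-approximation for that problem [18]. ∎

Taking $r=\lceil p_\Sigma^\epsilon\rceil$ shows that the class has exponent $0$. For unit jobs it gives ratio $O(n^\epsilon)$ in time $n^{O(1/\epsilon)}$, while $r=2$ gives ratio $8$ in time $n^{O(\log n)}$. For $t\ge6$, both match Theorem 18.

## 7 Open Problems

Theorem 9 disregards factors polynomial in $n$, so it does not classify the ratios achievable for unit jobs. Is the best exponent of $n$ for unit jobs also $0$ or a unit fraction, for every hereditary class of bipartite graphs closed under adding twins?

The classes $\mathcal W_k$ were designed for our purpose. It would be interesting to find a previously studied class with exponent $1/4$, or to determine the exponent of $F$-free bipartite graphs for every graph $F$. Finally, we do not know whether Theorem 18 already holds for $3K_2$-free bipartite graphs.

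## Appendix

### Proof of Lemma 5

We reduce both problems to the following one. Each vertex $v$ must receive an integer height $\eta(v)$ from a given subset of $[-\ell,\ell]$, where $\ell=O(n)$. Heights have costs, and adjacent vertices must satisfy $|\eta(u)-\eta(v)|\le1$.

Introduce Boolean variables $x_{v,t}$ meaning $\eta(v)\ge t$, with $x_{v,-\ell}=1$ and $x_{v,\ell+1}=0$. The constraints are:

- $x_{v,t+1}\Rightarrow x_{v,t}$ for all $v$ and $t$;
- $x_{v,t}\Rightarrow x_{v,t+1}$ when height $t$ is not allowed at $v$ or has infinite cost;
- $x_{u,t+1}\Rightarrow x_{v,t}$ for each ordered pair of adjacent vertices.

The cost is linear in these variables. Minimizing a linear function under implications is the closure problem, which is solved by a minimum cut [13].

For $\mathrm{Cost}^0(2)$, give the blank color height $0$. On $A$, give colors $1,2$ the heights $-1,1$. On $B$, give them the heights $1,-1$. An edge is colored invalidly exactly when its heights differ by $2$.

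For $\mathrm{Cost}(3)$, let $f$ be a proper $3$-coloring of a chordal bipartite graph. Label each step from a vertex $u$ to a neighbor $v$ by the element of $\{-1,1\}$ congruent to $f(v)-f(u)$ modulo $3$. Around a $4$-cycle, the sum of the labels is even, divisible by $3$ and at most $4$ in absolute value, so it is $0$. Every longer cycle has a chord that splits it into two shorter cycles. By induction the sum is $0$ around every cycle.

Hence there are heights $\eta\equiv f\pmod3$ that differ by exactly $1$ along each edge. Shifting each component by a multiple of $3$, we make $\eta$ even on $A$ and odd on $B$, with $|\eta|\le n+5$. Conversely, heights with these parities that differ by at most $1$ along edges differ by exactly $1$, so modulo $3$ they form a proper coloring. It remains to allow exactly these heights and to give each the cost of the corresponding color. ∎

### Proof of Lemma 17

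Pad $H$ with isolated vertices and split it into $q$ blocks of $\lceil\nu/q\rceil$ vertices. Number the assignments of three colors to each block by $[D]$. For $i<j$, call $(i,u,j,v)$ *bad* if assignment $u$ on block $i$ and assignment $v$ on block $j$ leave a monochromatic edge in the union of these blocks. Then $H$ is $3$-colorable exactly when some $x\in[D]^q$ has no bad tuple $(i,x_i,j,x_j)$.

*Construction.* For each block $i$ we use four colors $\sigma_i,\sigma_i',\tau_i,\tau_i'$. The side $B$ has two *rows* for each $i$:

- $y_{i,1},\dots,y_{i,D}$, with list $\{\sigma_i,\sigma_i'\}$, except that $y_{i,1}$ has list $\{\sigma_i\}$;
- $z_{i,1},\dots,z_{i,D}$, with list $\{\tau_i,\tau_i'\}$, except that $z_{i,D}$ has list $\{\tau_i\}$.

The side $A$ has two kinds of vertices.

- For each $i$ and $u\in[D-1]$ there is a *guard* $g_{i,u}$ with list $\{\sigma_i',\tau_i'\}$. It is adjacent to $y_{i,l}$ for $l\le u+1$ and to $z_{i,l}$ for $l\ge u$.
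- For each bad tuple $(i,u,j,v)$ there is a *test* with list $\{\sigma_i,\tau_i,\sigma_j,\tau_j\}$. It is adjacent to $y_{i,l}$ for $l\ge u$, to $z_{i,l}$ for $l\le u$, to $y_{j,l}$ for $l\ge v$, and to $z_{j,l}$ for $l\le v$.

Each vertex of $A$ is also joined to all vertices of every row with which it shares no color. Finally, identify the colors with $[4q]$ and add a crown. The claims about size and $\mu$ are immediate. By Lemma 3, correctness can be checked on list colorings.

*Correctness.* Suppose that $x$ has no bad tuple. Give $y_{i,l}$ the color $\sigma_i$ exactly when $l\le x_i$, and give $z_{i,l}$ the color $\tau_i$ exactly when $l\ge x_i$. The guard $g_{i,u}$ can take $\sigma_i'$ if $u<x_i$, and $\tau_i'$ otherwise. The test of $(i,u,j,v)$ has $x_i\ne u$ or $x_j\ne v$, say the former. It can take $\sigma_i$ if $x_i<u$, and $\tau_i$ if $x_i>u$.

Conversely, take a list coloring. Let $x_i$ be the largest $l$ such that $y_{i,l}$ has color $\sigma_i$. We claim that $z_{i,x_i}$ has color $\tau_i$. For $x_i=D$ its list forces this. Otherwise $y_{i,x_i+1}$ has color $\sigma_i'$, so $g_{i,x_i}$ has color $\tau_i'$, and the claim follows. If $(i,x_i,j,x_j)$ were bad, its test would have neighbors in all four colors of its list. So $x$ has no bad tuple.

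*Induced matchings.* Extend the rows by the crown vertices of their colors, in the orders
$$\beta_{\sigma_i},\,y_{i,1},\dots,y_{i,D},\,\beta_{\sigma_i'}\qquad\text{and}\qquad\beta_{\tau_i'},\,z_{i,1},\dots,z_{i,D},\,\beta_{\tau_i}.$$
The extended rows partition $B$. Every vertex of $A$, including the crown vertices, has at most one color of each row in its list. If it has none, it is adjacent to the whole row. If it has $\sigma_i$ or $\tau_i'$, its neighbors in the row of that color form a final segment. If it has $\sigma_i'$ or $\tau_i$, they form an initial segment.

Consider an induced matching. If two of its edges end in one row, their ends in $A$ have incomparable neighborhoods in that row. So their lists contain different colors of the row. Each row therefore meets at most two edges of the matching. If all ends in $A$ are tests, it meets at most one, because tests have no primed colors.

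Fix an edge of the matching with end $a\in A$. Every other edge ends at a non-neighbor of $a$ in $B$, hence in one of at most $|L(a)|$ rows. If $a$ can be chosen not to be a test, then $|L(a)|\le2$ and the matching has at most $1+2\cdot2=5$ edges. Otherwise it has at most $1+4\cdot1=5$ edges. So the graph is $6K_2$-free. ∎
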